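# A short proof of the neighborhood turnpike theorem for nonsmooth, nonconvex optimal growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the neighborhood turnpike theorem of Kamihigashi and Roy. The model has one sector, strictly concave utility, irreversible investment, and a strictly increasing, upper semicontinuous production function. Values are finite, and sustainable consumption has positive left limits at positive stocks up to the golden rule. Suppose that irreversibility does not force next period's capital above the golden rule initially, or that the golden rule is the unique maximizer of sustainable consumption, with no tie at infinity. Then the limit of an optimal path from a given positive stock tends to the golden rule stock, which may be infinite, as the discount factor tends to one. The proof applies a single inequality three times. It uses no gain function, no theory of steady states, and no regularity of the value function.

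*JEL classification:* C61; D90; O41

*Keywords:* Optimal growth; nonconvex and discontinuous technology; irreversible investment; golden rule; neighborhood turnpike.

## 1 Introduction

When the technology is nonconvex, the long-run fate of an optimally growing economy can depend on where it starts (e.g., Skiba [14], Dechert and Nishimura [1]). Neighborhood turnpike theorems say that this dependence fades as the planner becomes patient. Results of this kind are classical for convex models (e.g., Scheinkman [13], McKenzie [9]). Majumdar and Nermuth [8] obtained one for a differentiable nonconvex model. In control theory, discounted turnpike properties are derived from strict dissipativity (e.g., Grüne and Krügel [3]), a hypothesis not made here.

Kamihigashi and Roy [6], henceforth KR, proved a neighborhood turnpike theorem that allows discontinuous production, irreversible investment, and unbounded growth.[^1] Utility is strictly concave, and a positivity condition on sustainable consumption makes the golden rule stock accessible from below. The theorem covers two cases. In the first, the initial lower bound on next period's capital does not exceed the golden rule stock. In the second, that stock is the unique maximizer of sustainable consumption, with no tie at infinity. In both, the limit of an optimal path tends to the golden rule stock as the discount factor tends to one.

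The proof in KR passes through seventeen lemmas. It studies a gain function by means of Jensen's inequality, shows that optimal paths visit near-maximizers of sustainable consumption, and confines them by using optimal paths from other stocks as barriers. Its treatment of decreasing paths also relies, tacitly, on convergence to an optimal steady state. KR derive that from three further lemmas on the value function.[^2]

This paper proves the whole theorem from three elementary facts. The first is that optimal paths are monotone. The second is that, for a patient planner, any positive stock is worth far more than a constant consumption stream below the golden rule level. The third is a *switching inequality*, which records that an optimal path cannot be improved by switching at some date to another stock. Its error term is proportional to the capital that the path has yet to run down. That term is bounded independently of the discount factor, which replaces the visit and barrier arguments. It also vanishes along the path, which replaces convergence to a steady state. The theorem follows from three choices of date and stock.

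The ingredients have precedents. The monotonicity argument is that of Dechert and Nishimura [1] and Mitra and Ray [10]. Comparison with a path that reaches a good stock and stays there goes back to Scheinkman [13] and Majumdar and Nermuth [8], and my construction shortens that of KR (Lemmas C.1 and C.2). Bounding utility by a supporting line and telescoping is the value-loss method (Gale [2], McKenzie [9]). KR use it in their Lemma B.1 for other purposes. Switching to the golden rule is the Phelps–Koopmans argument [12], which KR apply to nondecreasing paths in their Lemma C.10. The contribution here is the switching inequality and the reduction of the theorem to it.

Section 2 sets out the model, Section 3 states the three facts, and Section 4 deduces the theorem. Appendix A proves the first two facts in full. No result from the literature is used.

## 2 The model

Given $x_0$ and a discount factor $\delta\in(0,1)$, the planner solves

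$$\max \sum_{t=0}^\infty \delta^t u(c_t)\quad\text{s.t.}\quad c_t=f(x_t)-x_{t+1},\quad r(x_t)\le x_{t+1}\le f(x_t)\quad(t\ge0). \tag{2.1}$$

Here $c_t$ is consumption, $x_t$ is capital, and $r$ expresses the irreversibility of investment. Let $v(x)$ be the supremum of discounted utility over feasible paths from $x$. It depends on $\delta$. Write $h_-$ and $h_+$ for the left and right limits of a function $h$, and $a^+=\max\{a,0\}$.

**Assumption 2.1.** $u:\mathbb R_+\to[-\infty,\infty)$ is continuous, strictly increasing, and strictly concave.

Thus $u(0)=-\infty$ is allowed. At each $m>0$, both $u(m)$ and the right derivative $u'_+(m)>0$ are finite.

**Assumption 2.2.** $f:\mathbb R_+\to\mathbb R_+$ is upper semicontinuous and strictly increasing, with $f(0)=0$.

**Assumption 2.3.** $r:\mathbb R_+\to\mathbb R_+$ is nondecreasing, and for every $x>0$, $r_+(x)<x$ and $r(x)<f(x)$.

In particular, $r(x)<x$ for $x>0$. KR also require $r$ to be lower semicontinuous. This serves to guarantee that optimal paths exist, and it plays no role below.

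**Assumption 2.4.** For each $\delta\in(0,1)$, the discounted utility of every feasible path is well defined in $[-\infty,\infty)$ as a Lebesgue sum, and $v(x)$ is finite for every $x>0$.

KR assume that from each $x>0$ some feasible path has utility above $-\infty$, and that $\sum_t\delta^tu(f^t(x))<\infty$, where $f^t$ is the $t$-th iterate of $f$. Since $c_t\le f^t(f(x_0))$ on any feasible path, their conditions imply Assumption 2.4.

Define sustainable consumption and its supremum by

$$g(x)=f(x)-x,\qquad g^*=\sup_{x\ge0}g(x).$$

The *golden rule stock* $x^*$ is the smallest maximizer of $g$, with $x^*=\infty$ if there is no maximizer.

**Assumption 2.5.** $g^*>0$, and $g_-(x)>0$ for every finite $x\in(0,x^*]$.

These are Assumptions 5.1 and 5.2 of KR. Since $g(0)=0$, we have $x^*>0$. Since $f$ is increasing, $g(x)\ge g_-(x)>0$ for finite $x\in(0,x^*]$.

Assumptions 2.1–2.5 are in force from now on, and every optimal path starts from some $x_0>0$. Along such a path, each $u(c_t)$ and each tail sum is finite by Assumption 2.4. Replacing a tail by another feasible continuation cannot raise utility. Hence $v(x_t)=\sum_{s\ge0}\delta^su(c_{t+s})$, and

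$$u(f(x_t)-z)+\delta v(z)\le u(c_t)+\delta v(x_{t+1})\qquad\text{for } r(x_t)\le z\le f(x_t). \tag{2.2}$$

## 3 Fundamental properties

### 3.1 Monotonicity

**Lemma 3.1.** *Every optimal capital path is nondecreasing or nonincreasing.*

The proof is in Appendix A.1. It follows that an optimal path has a limit $L\in[0,\infty]$ and stays between $x_0$ and $L$. Moreover, for every $t$,

$$\sum_{s\ge t}(x_s-x_{s+1})^+=(x_t-L)^+\le x_0. \tag{3.1}$$

### 3.2 The surplus over constant consumption

For $z>0$ and $m>0$, let

$$S_\delta(z,m)=v(z)-\frac{u(m)}{1-\delta}.$$

This is the amount by which owning $z$ is better than consuming $m$ forever.

**Lemma 3.2.** *If $z>0$ and $0<m<g^*$, then $S_\delta(z,m)\to\infty$ as $\delta\uparrow1$.*

The proof is in Appendix A.2. The reason is that a stock with sustainable consumption above $m$ can be reached in finitely many periods.

### 3.3 The switching inequality

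**Lemma 3.3.** *Let $\{c_t,x_t\}$ be an optimal path with $x_t\to L$. Let the date $t$ and the numbers $z,m>0$ satisfy*

$$r(x_t)\le z<f(x_t),\qquad g(x_s)\le m\ \text{ for all } s>t.$$

*Then*

$$\delta S_\delta(z,m)\le u(c_t)-u(f(x_t)-z)+u'_+(m)\,(x_{t+1}-L)^+. \tag{3.2}$$

*Proof.* For $s>t$ we have $c_s=g(x_s)+x_s-x_{s+1}\le m+(x_s-x_{s+1})^+$. Since $u$ is increasing and concave,

$$u(c_s)\le u(m)+u'_+(m)(x_s-x_{s+1})^+.$$

Take the discounted sum over $s>t$ and use (3.1):

$$v(x_{t+1})\le\frac{u(m)}{1-\delta}+u'_+(m)(x_{t+1}-L)^+.$$

Substituting this into (2.2) and using $\delta<1$ gives (3.2). ∎

## 4 The neighborhood turnpike property

Fix $x_0>0$. For each $\delta\in(0,1)$, let $\{x_t^\delta\}$ be any optimal capital path from $x_0$. By Lemma 3.1, $L^\delta=\lim_{t\uparrow\infty}x_t^\delta$ exists in $[0,\infty]$.

**Theorem 4.1** (Kamihigashi and Roy). *Under Assumptions 2.1–2.5, suppose that either*

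$$r(x_0)\le x^*, \tag{4.1}$$

*or*

$$x^*<\infty,\qquad g(x)<g^*\ \text{ for all } x\ne x^*,\qquad \limsup_{x\uparrow\infty}g(x)<g^*. \tag{4.2}$$

*Then*

$$\lim_{\delta\uparrow1}\ \lim_{t\uparrow\infty}x_t^\delta=x^*.$$

The two cases are Propositions 5.1 and 5.2 of KR. Their Corollary 5.1, on unbounded growth, is the case $x^*=\infty$, in which (4.1) is automatic.

*Proof.* We drop the superscript $\delta$ on paths.

*Step 1: $\liminf_{\delta\uparrow1}L^\delta\ge x^*$.* Fix $a\in(0,x^*)$ and put $z=\min\{a,x_0\}$, so that $g(z)>0$. By upper semicontinuity, $g$ attains a maximum on $[0,a]$, and this maximum is below $g^*$ by the definition of $x^*$. Fix $m\in(0,g^*)$ with $g\le m$ on $[0,a]$.

Suppose $L^\delta<a$. We choose a date $t$ as follows.

- If $x_0\le a$, the whole path lies in $[0,a]$. Take $t=0$. Then $r(x_t)<x_0=z$.
- If $x_0>a$, the path is nonincreasing. Take the last $t$ with $x_t>a$. Then $r(x_t)\le x_{t+1}\le a=z$.

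In both cases $z\le x_t\le x_0$, and $x_s\le a$ for all $s>t$. Thus $f(x_t)-z\ge g(z)>0$ and $c_t\le f(x_0)$. Lemma 3.3 and (3.1) give

$$\delta S_\delta(z,m)\le u(f(x_0))-u(g(z))+u'_+(m)x_0.$$

The right side is finite and does not depend on $\delta$. By Lemma 3.2, the inequality fails for all $\delta$ near one. Hence $L^\delta\ge a$ for all such $\delta$. Now let $a\uparrow x^*$.

*Step 2: under (4.1), $L^\delta\le x^*$ for every $\delta$.* Suppose $L=L^\delta>x^*$, so that $x^*$ and $g^*$ are finite. Staying at $x^*$ forever is feasible, so $S_\delta(x^*,g^*)\ge0$. Apply Lemma 3.3 with $z=x^*$ and $m=g^*$. At every date with $r(x_t)\le x^*<x_{t+1}$, it gives

$$0<u(c_t+x_{t+1}-x^*)-u(c_t)\le u'_+(g^*)(x_{t+1}-L)^+. \tag{4.3}$$

The first $t\ge0$ with $x_{t+1}>x^*$ is such a date: use (4.1) if $t=0$, and $x_t\le x^*$ if $t>0$. At this date (4.3) forces $x_{t+1}>L$, so the path is nonincreasing.

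Consequently $r(x_t)\le r(x_0)\le x^*<L\le x_{t+1}$ for every $t$, and (4.3) holds at all dates. Since $c_t\le f(x_0)$ and $u$ is increasing and concave, the middle term of (4.3) is at least

$$u(f(x_0)+L-x^*)-u(f(x_0))>0.$$

But the last term of (4.3) tends to zero as $t\uparrow\infty$, a contradiction.

*Step 3: under (4.2), $\limsup_{\delta\uparrow1}L^\delta\le x^*$.* By Step 2, we may assume that $z=r(x_0)$ exceeds $x^*$. Then $x_0>x^*$. Fix $b\in(x^*,x_0)$. By (4.2) and upper semicontinuity, there is $m\in(0,g^*)$ with $g\le m$ on $[b,\infty)$.

If $L^\delta>b$, the whole path lies in $[b,\infty)$. Since $z<f(x_0)$, Lemma 3.3 applies at $t=0$, and with (3.1) it gives

$$\delta S_\delta(z,m)\le u(f(x_0))-u(f(x_0)-z)+u'_+(m)x_0.$$

By Lemma 3.2, this fails for all $\delta$ near one. Hence $L^\delta\le b$ for all such $\delta$. Now let $b\downarrow x^*$.

Step 1, together with Step 2 or Step 3, proves the theorem. ∎

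Step 1 uses neither (4.1) nor (4.2). The thresholds for $\delta$ in Steps 1 and 3 do not depend on which optimal path is selected. In Step 2, decreasing paths are excluded by a comparison of utilities. The usual dominance argument would not suffice, because with a nonconvex technology a path converging above the smallest golden rule can be efficient (Mitra and Ray [11]).

## Appendix A Proofs of Section 3 results

### A.1 Proof of Lemma 3.1

We first show that for all dates $s$ and $t$,

$$(x_t-x_s)(x_{t+1}-x_{s+1})\ge0. \tag{A.1}$$

Otherwise, after relabeling, $x_s<x_t$ and $d=x_{s+1}-x_{t+1}>0$. Then

$$r(x_s)\le r(x_t)\le x_{t+1}<x_{s+1}\le f(x_s)<f(x_t).$$

So we may apply (2.2) at date $s$ with $z=x_{t+1}$, and at date $t$ with $z=x_{s+1}$. Adding the two inequalities and cancelling the finite values of $v$ gives

$$u(c_s+d)+u(c_t-d)\le u(c_s)+u(c_t).$$

However, $c_t-c_s=f(x_t)-f(x_s)+d>d$. Thus $c_s+d$ and $c_t-d$ lie strictly between $c_s$ and $c_t$ and have the same sum as they do. This contradicts strict concavity and proves (A.1).

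If the path is not monotone, two successive nonzero increments have opposite signs. Let them occur at dates $s<t$. Then $x_{s+1}=x_t$, so

$$(x_t-x_s)(x_{t+1}-x_{s+1})=(x_{s+1}-x_s)(x_{t+1}-x_t)<0,$$

contrary to (A.1). ∎

### A.2 Proof of Lemma 3.2

Choose a finite $y\in(0,x^*]$ with $g(y)>m$. If $x^*<\infty$, take $y=x^*$. Otherwise any $y$ with $g(y)>m$ will do. We construct a feasible path $\{z_n\}$ from $z_0=z$ that has positive consumption, does not depend on $\delta$, and equals $y$ from some date $N$ onward.

If $z\le y$, set

$$z_{n+1}=\min\{y,\ z_n+g(z_n)/2\}.$$

Since $g>0$ on $(0,y]$, we have $r(z_n)<z_n\le z_{n+1}<f(z_n)$. If the path never reached $y$, it would increase strictly to some $w\in(0,y]$, with $g(z_n)=2(z_{n+1}-z_n)\to0$. Then $g_-(w)=0$, contrary to Assumption 2.5.

If $z>y$, set

$$z_{n+1}=\max\{y,\ r(z_n)\}.$$

Since $r(z_n)<f(z_n)$ and $y<f(y)\le f(z_n)$, we have $r(z_n)\le z_{n+1}<f(z_n)$. If the path never reached $y$, it would decrease strictly to some $w\ge y$, with $r(z_n)=z_{n+1}\to w$. Then $r_+(w)=w$, contrary to Assumption 2.3.

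In both cases the path stays at $y$ once it arrives. Therefore

$$S_\delta(z,m)\ge\sum_{n<N}\delta^n\big[u(f(z_n)-z_{n+1})-u(m)\big]+\frac{\delta^N}{1-\delta}\big[u(g(y))-u(m)\big].$$

As $\delta\uparrow1$, the finite sum stays bounded and the last term tends to infinity. ∎

[^1]: Results in KR are numbered as in the accepted manuscript [7]; an earlier version is [4]. A companion paper [5] treats linear utility. KR also give conditions for extinction, survival, and unbounded growth at a fixed discount factor. Those results, and convergence to a steady state, are separate from the turnpike theorem and are not reproved here.

[^2]: The seventeen are Lemmas 3.1, 3.2, 3.4, 3.5, 5.1, A.3, A.4, and C.1–C.10. Convergence to a steady state is their Proposition 3.1, based on Lemmas 3.3, A.1, and A.2. It enters at the end of their Appendix C.2, where the absence of nondecreasing optimal paths is turned into a bound on the limit of a decreasing one.
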